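# A Short Proof of Asymptotic Optimality for Reoptimized Maximum Gain First Scheduling with Fluid Tie-Breaking

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-task remote inference, a scheduler refreshes the features of many tasks under computation and channel budgets. Shisher, Piaseczny, Sun, and Brinton bound the optimality gap of the reoptimized maximum gain first (MGF) policy for bounded penalties, error-free channels, and a planning horizon that is at least logarithmic in the system size. We give a short, self-contained proof of their bound with the same constants. We sample a whole schedule from the relaxed problem and delete the transmissions that do not fit. The first column of the result is the MGF action, and the other columns are feasible for the next reoptimization, so the bound follows by telescoping. As in the original proof, tasks of zero gain are sampled from an optimal fluid solution. We show that the bound is false if they are always left idle, as the original pseudocode prescribes. The original proof treats unit channel demands. Ours covers arbitrary demands when ties in gain favor the smaller demand.

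**Index Terms:** Scheduling, age of information, weakly coupled MDP, reoptimization, randomized rounding.

## I. Introduction

A receiver that tracks targets or predicts traffic depends on features computed at remote sources. Each source can compute only a few features per slot, and all sources share a limited number of channels. Some features therefore grow stale, and the error of each inference task is a function of its Age of Information (AoI).

Shisher *et al.* [1] schedule such a system by solving a Lagrangian relaxation in every slot and serving tasks in order of a gain index. Their main result [1, Theorem 1] bounds the optimality gap by $O(1/\sum_m\sqrt{rk_m})$, where source $m$ has $rk_m$ tasks. The proof first counts the requests that are refused in one slot. It then converts this count into a cost bound for a policy that keeps changing its plan. This second step [1, Lemma 3] is the difficult one, and its proof is referred to the general theory of Brown and Zhang [2, Corollary 4.4]. This leads to our question:

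> ***Can the guarantee for reoptimized MGF be proved directly, without the general theory of reoptimized fluid policies?***

### A. Outline and Summary of Contributions

- We write the relaxation as a linear program (LP) over random schedules (Sec. IV). Since AoI evolves deterministically and resource use does not depend on AoI, deleting one transmission leaves the rest of a schedule usable.

- We specify how zero gains are handled (Sec. V-A). The pseudocode in [1] leaves such tasks idle, whereas the proof in [1] samples them from a fluid solution. The theorem is false under the first reading (Proposition 1), so we prove it under the second.

- We prove the bound of [1] for bounded penalties and for every system size (Theorem 1, Sec. V-B). One pathwise inequality, (10), handles reoptimization. The only outside tools are LP duality and the Cauchy–Schwarz inequality. Unequal channel demands are covered when ties favor the smaller demand.

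- The same proof gives a gap of $O(\sqrt{\log r}/r)$ if the scheduler uses vertex solutions of the LP and a suitable logarithmic horizon (Corollary 1).

### B. Related Works

The closest works are [1] and [2]. Reoptimization is also analyzed, under the name LP-update, in [3]–[5]. For heterogeneous arms, the main step is to bound a *Jensen gap*, which compares the relaxed value at the random next state with its value at the mean next state (see [2] and the account in [5]). We keep the familiar telescoping of relaxed values. We do not need the relaxed value at fractional states, its convexity or Lipschitz continuity, or bounds on the multipliers. Those works allow random transitions, which we do not treat.

Our ingredients have earlier sources. Brown and Smith [6] showed that tie-breaking matters for Lagrangian index policies and based it on mixtures of optimal single-arm policies. Sampling whole paths from an LP solution is the randomized rounding of Raghavan and Thompson [7]. Repairing a sample by scanning items in order of size is used for packing problems, for example in [8]. Reusing the tail of a feasible schedule at the next solve is standard in model predictive control [9]. For unit demands, our Lemma 2 is essentially the variance estimate of [1, Lemma 2]. For unequal demands, we use Lindley's recursion [10] and square it, as Kingman did [11].

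## II. System Model

We use the multiplied system of [1, Definition 2]. There are $M$ sources, and source $m$ has $k_m\ge1$ classes of $r\ge1$ tasks each. Let $\mathcal I_m$ be the set of its $rk_m$ tasks, and put
$$
K=\sum_{m=1}^M rk_m,\qquad S=\sum_{m=1}^M\sqrt{rk_m}.
$$

Let $a_i(t)\in\{0,1\}$ indicate whether task $i$ is served in slot $t$. Channels are error-free, so from a given initial value the AoI evolves as
$$
\Delta_i(t+1)=\begin{cases}1,&a_i(t)=1,\\ \Delta_i(t)+1,&a_i(t)=0.\end{cases}\tag{1}
$$
Serving task $i$ takes one computation unit at its source and $n_i\ge1$ channels. For nonnegative integers $C_m$ and $N$, the action in every slot must satisfy
$$
\sum_{i\in\mathcal I_m}a_i\le rC_m\quad(1\le m\le M),\qquad \sum_{i=1}^K n_ia_i\le rN.\tag{2}
$$

At AoI $\delta$, task $i$ incurs the weighted inference error $c_i(\delta)=w_ip_i(\delta)$, which need not be monotone.

**Assumption 1.** There are finite constants with $\bar p_l\le c_i(\delta)\le\bar p_h$ for all $i$ and $\delta$.

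## III. Scheduling Problem Formulation

For an AoI vector $s$, write $c(s)=\sum_ic_i(s_i)$. Given $0<\gamma<1$, the cost of a causal, possibly randomized policy $\pi$ obeying (2) is
$$
\bar p^{\,r}_\pi=\frac1K\,\mathbb E_\pi\sum_{t=0}^\infty\gamma^tc(\Delta(t)).
$$
Its infimum over $\pi$ is $\bar p^{\,r}_{\rm opt}$.

Put $D=\bar p_h-\bar p_l$. Subtracting $\bar p_l$ from every penalty changes neither optimality gaps nor the scheduler defined below. We therefore assume $0\le c_i\le D$.

## IV. Problem Relaxation

### A. Relaxation over Random Schedules

Fix an integer horizon $T\ge0$, a slot $t\le T$, and the current AoI vector $s$. A *schedule* is a binary matrix $a=(a_i(u))$ with one row per task and one column per slot $u=t,\dots,T$. Its cost is
$$
F_t(s,a)=\sum_{u=t}^T\gamma^{u-t}c(\Delta(u)),
$$
where $\Delta(t)=s$ and the later ages follow (1).

A *plan* is a random schedule $\xi$ whose column means $x(u)=\mathbb E\,\xi(u)$ all satisfy (2). The relaxed value is
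$$
W_t(s)=\min_{\text{plans }\xi}\mathbb E\,F_t(s,\xi),\qquad W_{T+1}=0.\tag{3}
$$
The objective and the constraints depend only on the laws of the individual rows, and they do so linearly. Hence (3) is a finite LP in these laws, and the rows may be taken independent. It is feasible because the zero schedule is a plan.

Problem (3) is the usual fluid LP written in path variables. The age–action probabilities of a plan form a feasible fluid solution. Conversely, a fluid solution defines a randomized Markov rule for each task, and hence a plan with the same cost and means. A scheduler may solve either form.

### B. Dual Problem and Gain Indices

Attach multipliers $\lambda_{m,u},\mu_u\ge0$, discounted by $\gamma^{u-t}$, to the budgets of slot $u$. For $i\in\mathcal I_m$, the priced cost of a row $b$ is
$$
G_i(b)=\sum_{u=t}^T\gamma^{u-t}\big[c_i(\Delta_i(u))+(\lambda_{m,u}+\mu_un_i)\,b(u)\big].
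$$
The dual of (3) maximizes $\sum_i\min_bG_i(b)-P$ over the multipliers, where
$$
P=r\sum_{u=t}^T\gamma^{u-t}\Big(\sum_m\lambda_{m,u}C_m+\mu_uN\Big).
$$
Up to the factor $1/K$, this is the dual problem [1, (11)].

**Definition 1 (Gain Index [1]).** At optimal multipliers, the gain of task $i$ is
$$
\alpha_i=\min_{b:\,b(t)=0}G_i(b)-\min_{b:\,b(t)=1}G_i(b).
$$
The two minima are the action values in [1, (21)].

**Lemma 1.** *For any optimal plan and any optimal multipliers, $\alpha_i>0$ implies $x_i(t)=1$, and $\alpha_i<0$ implies $x_i(t)=0$.*

*Proof.* The budget constraints on the optimal plan $\xi$ and strong LP duality give
$$
W_t(s)\ \ge\ \sum_i\mathbb E\,G_i(\xi_i)-P\ \ge\ \sum_i\min_bG_i(b)-P\ =\ W_t(s).
$$
So each row $\xi_i$ minimizes $G_i$ almost surely, and a nonzero gain determines its first entry. ∎

## V. Scheduling Policy

### A. Reoptimized Maximum Gain First Policy

To *scan* a set of requests is to go through them in a given order, accepting each one if (2) still holds after adding it and rejecting it otherwise.

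> **Algorithm 1: Reoptimized MGF.** In each slot $t\le T$:
>
> 1. Solve (3) and its dual from the current AoI vector. Take any optimal solutions, and obtain $x_i(t)$ and $\alpha_i$.
> 2. Order the tasks by decreasing gain. Break ties by increasing $n_i$, and any remaining ties arbitrarily.
> 3. Let each task $i$ request service independently with probability $x_i(t)$.
> 4. Scan the requests in this order and serve those accepted.
>
> After slot $T$, take any actions satisfying (2).

This is the reoptimized fluid policy with gain ordering that is analyzed in [1, Definition 3 and Appendices A–B]. That analysis also uses independent requests whose means satisfy the budgets. It sets $n_i=1$, in which case Step 2 allows every tie order.

By Lemma 1, every task of positive gain requests service and no task of negative gain does. Algorithm 1 thus differs from the pseudocode [1, Algorithm 1], which considers only strictly positive gains, solely on tasks of zero gain. These tasks cannot be ignored.

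**Proposition 1.** *There is a system satisfying Assumption 1 in which serving only tasks of strictly positive gain gives an optimality gap of at least $\gamma/2$, for every $r$, every $T$, and every choice of optimal multipliers.*

*Proof.* Take $M=2$ and $k_m=C_m=N=n_i=1$. Let $c_i(1)=0$ and $c_i(\delta)=1$ for $\delta\ge2$. The cost of a slot $u\ge1$ is the number of tasks not served in slot $u-1$. There are $2r$ tasks and $r$ channels, so its mean is at least $r$ under any plan or policy. Always serving source 1 attains this value.

The plan in which every entry has mean $1/2$ also attains it, so this plan is optimal. By Lemma 1, all gains in slot 0 are zero. No task is then served, and slot 1 costs $2r$. The gap is at least $\gamma r/K=\gamma/2$. ∎

### B. Performance Analysis

We first count the rejections in a single scan.

**Lemma 2.** *Let the tasks request independently, with probabilities $x_i$ that satisfy (2). Fix a scanning order that begins with a possibly empty block of tasks with $x_i=1$, and lists the other tasks with $x_i>0$ by nondecreasing $n_i$. Put $\sigma_m^2=\sum_{i\in\mathcal I_m}x_i(1-x_i)$. The expected number of rejections is at most*
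$$
1+2\sum_{m=1}^M\sigma_m\ \le\ 1+S.
$$

*Proof.* See Appendix A. ∎

**Theorem 1.** *Under Assumption 1, for all $r$, $T$, channel demands, and initial ages, Algorithm 1 satisfies*
$$
\bar p^{\,r}_{\rm MGF}-\bar p^{\,r}_{\rm opt}\le\frac{(1+S)\,\gamma D}{K(1-\gamma)^3}+\frac{\gamma^{T+1}D}{1-\gamma}.\tag{4}
$$
*In particular, if $T\ge\log_{1/\gamma}\sum_m\sqrt{rk_m}$, then*
$$
\bar p^{\,r}_{\rm MGF}-\bar p^{\,r}_{\rm opt}\le\frac1{\sum_{m}\sqrt{rk_m}}\left(\frac{2M(\bar p_h-\bar p_l)\gamma}{(1-\gamma)^3}+\frac{(\bar p_h-\bar p_l)\gamma}{1-\gamma}\right),\tag{5}
$$
*and the policy is asymptotically optimal as $r\to\infty$.*

*Proof.* See Appendix B. ∎

Inequality (5) is the bound stated in [1, Theorem 1]. Since only random rows contribute to $\sigma_m$, the standard count of the support of an LP vertex gives a better rate.

**Corollary 1.** *Under Assumption 1, suppose that Step 1 always returns a vertex of the LP (3). Then (4) holds with $(M+1)\sqrt{T+1}$ in place of $S$. For a fixed base system and discount factor, the choice $T=\lceil\log_{1/\gamma}K\rceil$ gives a gap of $O(\sqrt{\log r}/r)$.*

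*Proof.* The LP has $K$ normalization constraints and at most $L=(M+1)(T+1)$ budget constraints. A vertex therefore has at most $K+L$ positive variables. Every task needs at least one, so at most $L$ rows are random. In every column, $\sum_m\sigma_m^2\le L/4$, and hence $2\sum_m\sigma_m\le\sqrt{ML}\le(M+1)\sqrt{T+1}$. Now take $B=1+(M+1)\sqrt{T+1}$ in Appendix B. ∎

## VI. Conclusion

With zero gains resolved by the fluid solution, each MGF action up to the horizon begins a feasible schedule whose expected cost is close to the relaxed value. The next reoptimization can reuse the rest of that schedule, and this proves the guarantee of [1]. The argument relies on the deterministic evolution (1), and we make no claim for erasure channels.

## Appendix A: Proof of Lemma 2

Let $\xi_i$ indicate a request by task $i$. Every rejection is caused by a full source or by a lack of channels.

**Computation.** Source $m$ is full only after $rC_m$ of its requests have been accepted. The number of requests that find it full is thus at most
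$$
\Big(\sum_{i\in\mathcal I_m}\xi_i-rC_m\Big)^+\le\Big|\sum_{i\in\mathcal I_m}(\xi_i-x_i)\Big|.
$$
By Cauchy–Schwarz, its mean is at most $\sigma_m$.

**Communication.** For unit demands, the same estimate applies to the channel budget. The following argument covers arbitrary demands.

The initial block is always accepted, because $x$ satisfies (2). Let $N'$ be the number of channels it leaves. Number the other tasks with $x_i>0$ as $1,\dots,q$ in scanning order, so that $\sum_{i=1}^q n_ix_i\le N'$. Define
$$
Z_0=0,\qquad Z_j=(Z_{j-1}+\xi_j-x_j)^+.
$$
By independence, $\mathbb EZ_j^2\le\mathbb EZ_{j-1}^2+x_j(1-x_j)$. Hence
$$
\mathbb EZ_q\le\Big(\sum_m\sigma_m^2\Big)^{1/2}\le\sum_m\sigma_m.\tag{6}
$$
The demands are nondecreasing and $Z_{j-1}\ge0$, so $n_jZ_j\ge n_{j-1}Z_{j-1}+n_j(\xi_j-x_j)$, with $n_0=0$. Summing gives
$$
n_jZ_j\ge\sum_{i=1}^jn_i(\xi_i-x_i).\tag{7}
$$

Let $j$ be the first request rejected for lack of channels, if there is one. Then $\sum_{i=1}^jn_i\xi_i>N'\ge\sum_{i=1}^qn_ix_i$, so (7) gives
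$$
n_jZ_j>\sum_{i=j+1}^qn_ix_i\ge n_j\sum_{i=j+1}^qx_i.
$$
It follows that
$$
Z_q\ge Z_j+\sum_{i=j+1}^q(\xi_i-x_i)>\sum_{i=j+1}^q\xi_i.
$$
The last sum counts all requests after $j$. Thus at most $1+Z_q$ requests are rejected for lack of channels.

Adding the two counts and using (6) gives $1+2\sum_m\sigma_m$. Finally, $\sigma_m\le\frac12\sqrt{rk_m}$. ∎

## Appendix B: Proof of Theorem 1

Put
$$
B=1+S,\qquad \varepsilon=\frac{B\gamma D}{(1-\gamma)^2}.\tag{8}
$$
Fix $t\le T$, condition on everything up to Step 2 of slot $t$, and write $s=\Delta(t)$.

**Sample a whole schedule.** Draw $\xi$ from the chosen optimal plan, with independent rows. Scan each column separately, using the MGF order in column $t$ and nondecreasing $n_i$ in the later columns. Let $a$ be the resulting schedule. Lemma 2 applies to every column, where for column $t$ the initial block consists of the tasks of positive gain (Lemma 1). Each column therefore loses at most $B$ transmissions in expectation.

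Deleting one transmission in slot $u$ affects only one task, and only after slot $u$. It raises $F_t$ by at most $D\gamma^{u-t+1}/(1-\gamma)$. Making the deletions one at a time, we obtain
$$
\mathbb E\,F_t(s,a)\le W_t(s)+\sum_{u=t}^T\frac{BD\gamma^{u-t+1}}{1-\gamma}\le W_t(s)+\varepsilon.\tag{9}
$$

**Reuse its tail.** The first column of $a$ has exactly the law of the MGF action, so we may take it to be that action. In every realization, the remaining columns satisfy (2). They thus form a deterministic plan from $\Delta(t+1)$, and
$$
F_t(s,a)\ge c(s)+\gamma W_{t+1}(\Delta(t+1)).\tag{10}
$$

**Telescope.** Combining (9) and (10) and removing the conditioning gives
$$
\mathbb E\,c(\Delta(t))\le\mathbb E\,W_t(\Delta(t))-\gamma\,\mathbb E\,W_{t+1}(\Delta(t+1))+\varepsilon.
$$
Multiply by $\gamma^t$ and sum over $t=0,\dots,T$. Each later slot costs at most $KD$, so
$$
K\bar p^{\,r}_{\rm MGF}\le W_0(\Delta(0))+\frac{\varepsilon}{1-\gamma}+\frac{KD\gamma^{T+1}}{1-\gamma}.
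$$
The actions of any feasible policy in slots $0,\dots,T$ form a plan, and costs are nonnegative. Hence $W_0(\Delta(0))\le K\bar p^{\,r}_{\rm opt}$, which proves (4).

Finally, $S\ge1$, and $S^2\le MK$ by Cauchy–Schwarz. Thus $(1+S)/K\le2M/S$. If $T\ge\log_{1/\gamma}S$, then also $\gamma^T\le1/S$. Substituting both bounds into (4) gives (5). ∎
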